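# Uniform Laws for Ratings Missing at Random and the Representation Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recommender system, whether a rating is observed depends on other ratings. We study uniform convergence for independent bounded ratings when the matrix as a whole is only assumed to be missing at random (MAR). For every bounded function class on a finite set of covariate types, we determine the worst-case size of the empirical process, up to universal constants and an additive term that does not depend on the class. For every class of two-group splits, the number of observed ratings needed for uniform accuracy $\delta\le1/3$, or for detecting a group effect of size $\delta$, is of order $(1+D)/\delta^2$. Here $D$ is the representation dimension, which also governs learning under pure differential privacy. Consequently, MAR can require arbitrarily more data than sequential sampling. These lower bounds use many cells of each type and mechanisms that sometimes reveal every cell. For two-group splits, the probability of that event is exponentially small in $D$. Finally, consider $n\times m$ rank-$K$ models with exactly $T$ observed ratings, where $n\ge m$, $K\ge2$ and $nK^2\le T\le nm/2$. We show that the minimax in-sample risk under MAR is of order $nK\log(T/n)/T$.

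**Key words:** Differential privacy; Empirical process; Group effects; Ignorability; Matrix completion.

## 1 Introduction

A recommender system learns from ratings that users chose to give, on items that the system chose to display. Both choices respond to other ratings. The set $\Omega$ of observed entries is therefore dependent on the noise in the data.

Bi, Qu, Wang and Shen (2017) exploit the information in $\Omega$ by grouping users and items according to their missing patterns and adding group effects to a latent factor model. They obtain a squared Hellinger rate of order
$$\frac{(n+m)K}{|\Omega|}\log\frac{|\Omega|}{\sqrt{nmK}},\tag{1}$$
and use a likelihood ratio inequality to compare models with and without group effects. Their proofs rely on bracketing inequalities for independent observations (Ossiander, 1987; Shen, 1998). This raises the question of what replaces those inequalities when $\Omega$ depends on the ratings.

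Two answers are known in special cases. For a fixed pattern, uniform convergence over a binary class is governed by the VC dimension (Vapnik and Chervonenkis, 1971). When entries are selected one at a time using earlier ratings, it is governed by the Littlestone dimension (Rakhlin, Sridharan and Tewari, 2015; Alon et al., 2021). However, the standard assumption for ignoring a missing mechanism is MAR (Rubin, 1976), and a MAR mechanism need not be sequential (Robins and Gill, 1997). Martingale arguments are then unavailable. Chérief-Abdellatif and Näf (2026) study nonparametric estimation under nonmonotone MAR using independent incomplete units. A rating matrix with feedback across users is a single unit.

In this article we give the answer for MAR. Theorem 1 provides upper and lower bounds for arbitrary bounded classes. Theorem 2 shows that, for binary classes, the governing quantity is the representation dimension of Beimel, Nissim and Stemmer (2019).

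| Missing mechanism | Dimension governing uniform convergence |
|---|---|
| Independent of the ratings | VC |
| Sequential | Littlestone |
| MAR (this article) | Representation |

The lower bound in Theorem 2 applies to every procedure, because it makes pure noise and a true group effect produce the same data. Theorem 3 shows that the logarithm in (1) is unavoidable for in-sample error under MAR, when $n\asymp m$ and the sample size is in the range stated above.

Our closest technical precedent is Alon et al. (2024). They characterize pure private learnability through a duality between distributions on labeled samples and priors on hypotheses, followed by majority voting. Their quantitative bound deteriorates polynomially with the advantage of the prior over random guessing, which can be arbitrarily small. We use the same duality and realize the sample distributions as MAR mechanisms. The main new device is to insert pairs of opposite ratings into the samples. These pairs force a second-moment bound on the prior, which gives the sharp dependence on both dimension and accuracy.

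Section 2 gives the framework, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Background and Model Framework

### 2.1 Ratings and missing mechanisms

A *population* is a finite set $E$ of cells, such as user–item pairs. Each cell $e$ has a known type $x_e$ in a finite set $\mathcal X$. The type may record covariates, group labels or the identity of the cell. The population is *$M$-fold* if it has exactly $M$ cells of each type.

The ratings $r_e\in[-1,1]$ are independent, with means $\theta_e$ and errors $\varepsilon_e=r_e-\theta_e$. *Sign ratings* take values in $\{-1,1\}$, and are *fair* if their means are zero. We observe $\Omega\subseteq E$ and $r_\Omega$. The mechanism is MAR if
$$P(\Omega=A\mid r)=g_A(r_A),\qquad \sum_{A\subseteq E}g_A(r_A)=1\quad\text{for every }r.$$
This is "everywhere MAR" in the terminology of Seaman et al. (2013). Gill and Grünwald (2008) study its convex geometry.

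A mechanism is *sequential* if it repeatedly selects a new cell or stops, using the ratings seen so far and independent randomization. Sequential mechanisms are MAR. We treat $\theta$ as fixed, so the mechanism may also depend arbitrarily on latent factors.

Our bounds concern the realized number of observations. They control errors on the event $\{|\Omega|\le T\}$ or $\{|\Omega|=T\}$, where $T$ is a positive integer. The constants $c$ and $C$, and those implied by $\asymp$, are universal. In particular, they do not depend on $|\mathcal X|$ or $|E|$.

### 2.2 Representation dimension

A nonempty class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ is a collection of candidate splits into two groups. Define
$$D=D(\mathcal H)=\inf_Q\sup_{h\in\mathcal H,\,P}\ -\log Q\{\xi:P(\xi\ne h)\le1/4\},$$
where $Q$ ranges over distributions on $\{-1,1\}^{\mathcal X}$ and $P$ over distributions on $\mathcal X$.

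Beimel et al. (2019) define the representation dimension as the least logarithmic size of a random list that, for each $(h,P)$, contains such a $\xi$ with probability at least $3/4$. The two definitions differ by at most 2. In one direction, choose a uniform member of the list. In the other, draw $\lceil2e^D\rceil$ independent members from a nearly optimal $Q$. Their theorem shows that $1+D\asymp1+S(\mathcal H)$, where $S(\mathcal H)$ is the sample complexity of PAC learning $\mathcal H$ under $(1,0)$-differential privacy, with error and failure probability $1/4$.

## 3 Theory

### 3.1 Arbitrary bounded classes

The first lemma is the usual ignorability identity in a convenient form.

**Lemma 1.** *Let $\ell_e\ge0$ satisfy $\mathbb E\ell_e(r_e)\le1$ for every $e$. Under any MAR mechanism, $\mathbb E\prod_{e\in\Omega}\ell_e(r_e)\le1$.*

The second lemma constructs mechanisms. A *word* is a sequence $s=((x_i,y_i))_{i\le t}$ in $\mathcal X\times\{-1,1\}$. For $\eta\in[-1,1]^{\mathcal X}$, put
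$$L_\eta(s)=\prod_{i\le t}\{1+\eta(x_i)y_i\}.$$
To *place* a word, choose distinct cells of types $x_1,\dots,x_t$ uniformly at random and give them the ratings $y_1,\dots,y_t$. For a distribution $\mu$ on words, let $\nu_\mu$ be the law of the resulting data set.

**Lemma 2.** *Consider an $M$-fold population with $M>T^2$, and sign ratings with means $\theta(x_e)\in(-1,1)$. Suppose $\mu$ is supported on words of length at most $T$, and*
$$\mathbb E_{s\sim\mu}\{L_\eta(s)/L_\theta(s)\}\le\Lambda\quad\text{for all }\eta\in[-1,1]^{\mathcal X}.$$
*Set $\pi=\{1-T^2/(2M)\}/\Lambda$. There is a MAR mechanism with $P(\Omega=A,r_A=y)=\pi\nu_\mu(A,y)$ whenever $|A|\le T$. With the remaining probability, $\Omega=E$.*

For a nonempty class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $\kappa\ge0$, define
$$Z_\kappa=\sup_{f\in\mathcal F}\sum_{e\in\Omega}\{f(x_e)\varepsilon_e-\kappa f(x_e)^2\}.$$
Here $Z_0$ is the supremum of the empirical process. The statistic $2Z_{1/2}$ is the largest decrease in the residual sum of squares obtained by replacing $\theta$ with $\theta+f$. See Liang, Rakhlin and Sridharan (2015) for such offset processes under independent sampling.

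Let $\Pi$ and $\rho$ range over countably supported distributions on functions $\eta:\mathcal X\to\mathbb R$. Write $\rho[\eta]$ and $\rho[\eta^2]$ for the pointwise moments, assumed finite. Define
$$\Gamma_{T,\kappa}(\mathcal F)=\inf_\Pi\sup_{f\in\mathcal F}\inf_{\rho,\,\lambda>0}\frac1\lambda\Big[1+\mathrm{KL}(\rho\|\Pi)+T\max_{x}\big\{|\rho[\eta]-\lambda f|+\rho[\eta^2]-\kappa\lambda f^2\big\}_+(x)\Big].$$
This is the cost of tilting one prior so that it gives a nearly unbiased estimate of $\lambda f$, with small second moment, at every type. The formula involves no mechanisms or samples.

**Theorem 1.** *Let $0\le\kappa\le1$ and $\Gamma=\Gamma_{T,\kappa}(\mathcal F)$.*

*(a) For every population, rating law and MAR mechanism, and every $t\ge2$,*
$$P(|\Omega|\le T,\ Z_{2\kappa}>t\Gamma)\le e^{-t}.$$

*(b) For fair signs on any $M$-fold population with $M\ge3T^2$, some MAR mechanism satisfies*
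$$P\Big(|\Omega|\le T,\ Z_{\kappa/6}\ge\frac{\Gamma}{25}-\min\{\sqrt{2T},\,24/\kappa\}\Big)\ge\frac15 .$$

The subtracted term has the order of the fluctuation that a single function can have. When $\kappa=0$, both parts concern the same statistic. When $\mathcal F$ is closed under multiplication by $[0,1]$, replacing $f$ by $f/12$ shows that $Z_{2\kappa}\ge Z_{\kappa/6}/12$, so both parts again bound $Z_{2\kappa}$.

Uniform entropy gives a simple upper bound. Suppose $\mathcal F$ contains a sup-norm $\epsilon$-net of size $\mathcal N(\epsilon)$, and $\kappa>0$. Take $\lambda=\kappa$, let $\Pi$ be uniform on $\kappa$ times the net, and let $\rho$ be the point mass nearest to $\kappa f$. Then
$$\Gamma_{T,\kappa}(\mathcal F)\le\kappa^{-1}\{1+\log\mathcal N(\epsilon)\}+3T\epsilon.\tag{2}$$

### 3.2 Group effects

For a class of splits, write $\Delta=\max_{h\in\mathcal H}\big|\sum_{e\in\Omega}h(x_e)\varepsilon_e\big|$.

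**Theorem 2.** *(a) For every population, rating law and MAR mechanism, and every $t>0$,*
$$P\big(|\Omega|\le T,\ \Delta>\sqrt{6T(64D+t)}\big)\le2e^{-t}.$$

*(b) Let $0<\alpha<1/2$, let $k\ge3$ be odd, and put $\delta=1/k$. Suppose $T$ is a multiple of $k$ with*
$$26\,\delta^2T+\log(4/\alpha)<D.\tag{3}$$
*On any $M$-fold population with $M\ge T^2/\alpha$, there are a prior on $\mathcal H$ and MAR mechanisms $g^0$ and $g^h$, $h\in\mathcal H$, defining two experiments:*

1. *The ratings are fair signs, observed through $g^0$.*
2. *A split $h$ is drawn from the prior. The ratings are signs with means $\delta h(x_e)$, observed through $g^h$.*

*The two experiments give the same probability to each data set of size $T$, and these probabilities sum to at least $1-2\alpha$. In the first experiment, $\Delta\ge\delta T$ whenever $|\Omega|=T$.*

For example, if $\delta^2T\le D/52$ and $D$ is large, one can take $\alpha=5e^{-D/2}$.

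Let $T_U(\delta)$ be the least $T_0$ such that $P(|\Omega|=T,\Delta\ge\delta T)\le1/4$ for all $T\ge T_0$, uniformly over populations, rating laws and MAR mechanisms. Consider also the problem of detecting a group effect:
$$H_0:\ \theta\equiv0,\qquad H_1:\ \text{some }h\in\mathcal H\text{ has }\theta_eh(x_e)\ge\delta\text{ for all }e.$$
Let $T_G(\delta)$ be the least $T_0$ such that, for all $T\ge T_0$ and every population, some test has $P(|\Omega|=T,\text{ wrong decision})\le1/4$. The bound must hold for all MAR mechanisms and all rating laws in either hypothesis.

**Corollary 1.** *For every $\mathcal H$ and $0<\delta\le1/3$,*
$$T_U(\delta)\asymp T_G(\delta)\asymp\frac{1+D}{\delta^2}\asymp\frac{1+S(\mathcal H)}{\delta^2}.$$

The next corollary separates MAR from the two classical settings.

**Corollary 2.** *(a) Suppose there are $N$ types and $\mathcal H$ contains all splits. Then $T_G(\delta)\asymp N/\delta^2$. For a fixed pattern, $N+C\sqrt N/\delta^2$ ratings suffice for the same testing problem.*

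*(b) Let $T$ be any multiple of 3, and let $0<\alpha<1/2$. There are a class of Littlestone dimension 2 and a population of fair signs with the following properties. Every sequential mechanism has $\mathbb E[\Delta\,1\{|\Omega|=T\}]\le C\sqrt T$. Some MAR mechanism has $P(|\Omega|=T,\Delta\ge T/3)\ge1-2\alpha$.*

Because Theorem 2(a) is uniform in $h$, it covers splits chosen after seeing $\Omega$. In particular, take the types to be the $n$ users. Any split of users by their numbers of ratings then has a noise contrast $T^{-1}\sum_\Omega h(x_e)\varepsilon_e$ of order at most $\sqrt{n/T}$.

### 3.3 The group-specific factor model

Let $E$ be the full $n\times m$ matrix. Bi et al. (2017) model
$$\theta_{ui}=(p_u+s_{v_u})'(q_i+t_{j_i}),$$
where all factors lie in $\mathbb R^K$, and $v_u$ and $j_i$ are group labels. Let $\gamma$ collect the factors. Let $\hat\theta$ be obtained from a global minimizer of
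$$\sum_{(u,i)\in\Omega}(r_{ui}-\theta_{ui})^2+\lambda_0\|\gamma\|_2^2\quad\text{subject to }\max_{u,i}|\theta_{ui}|\le1,$$
where $0<\lambda_0\le1$. The groups may be any function of the observed data.

**Theorem 3.** *Suppose $n\ge m$, $K\ge2$ and $nK^2\le T\le nm/2$. Then*
$$\inf_{\tilde\theta}\sup\ \mathbb E\Big[\frac1T\sum_{(u,i)\in\Omega}(\tilde\theta_{ui}-\theta_{ui})^2\Big]\asymp\frac{nK}{T}\log\frac Tn.$$
*The supremum is over rating laws whose mean matrix has rank at most $K$, and MAR mechanisms with $|\Omega|=T$ always. The estimator $\hat\theta$ attains this order. The lower bound holds for a single known sequential mechanism that does not depend on $\theta$.*

When $n\asymp m$, this is the order in (1), although our loss is measured on $\Omega$ rather than on all entries. Khamaru et al. (2021) and Lattimore (2023) prove related logarithmic lower bounds for adaptive linear regression. Our construction for Theorem 3 borrows the idea of posterior matching from feedback coding (Shayevitz and Feder, 2011).

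## 4 Discussion

MAR removes the mechanism from the likelihood, but it changes the complexity that governs uniform inference. Corollary 2 shows that knowing the data were collected sequentially can be worth an unbounded factor in sample size.

The results are worst-case and concern the observed entries. Prediction elsewhere requires a condition linking $\Omega$ to the target entries. The mechanisms in Theorems 1(b) and 2(b) give the complete pattern positive probability, as the usual positivity condition in missing-data theory does. We have not characterized the smaller family of mechanisms with $|\Omega|=T$ always, although all our upper bounds apply to it. We also make no claim about computing $\Gamma$ or $\hat\theta$ efficiently.

## Appendix

We use the Gibbs formula
$$\log\int e^\phi\,d\Pi=\sup_\rho\{\rho[\phi]-\mathrm{KL}(\rho\|\Pi)\},$$
as in PAC-Bayesian analysis (Catoni, 2007). We also use the minimax theorem for continuous concave–convex functions on compact convex sets. It gives the following alternative for any finite family of words and any $\Lambda$.

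**(Alt)** Either some distribution $\mu$ on the family satisfies $\mathbb E_\mu L_\eta\le\Lambda$ for all $\eta\in[-1,1]^{\mathcal X}$, or some finitely supported $\Pi$ on $[-1,1]^{\mathcal X}$ satisfies $\int L_\eta(s)\,d\Pi>\Lambda$ for every word $s$ in the family.

To see this, apply the minimax theorem to the simplex of distributions $\mu$ and the convex hull of the vectors $(L_\eta(s))_s$. This hull is compact, and its points are finite mixtures.

### Proof of Lemma 1

By adding a nonnegative constant to each $\ell_e$, we may assume that it has mean one. Since $g_A$ depends only on $r_A$, independence gives
$$\mathbb E\prod_{e\in\Omega}\ell_e=\sum_A\mathbb E\Big[g_A(r_A)\prod_{e\in A}\ell_e\Big]=\sum_A\mathbb E\Big[g_A(r_A)\prod_{e\in E}\ell_e\Big]=\mathbb E\prod_{e\in E}\ell_e=1.\qquad\blacksquare$$

### Proof of Lemma 2

For $|A|\le T$, define $g_A(y)=\pi\nu_\mu(A,y)/P(r_A=y)$. Fix $r\in\{-1,1\}^E$, and let $\eta(x)$ be the average of $r$ over cells of type $x$.

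Consider a word $s$ of length $t$. If its cells are drawn independently with replacement, their ratings in $r$ agree with $s$ with probability $2^{-t}L_\eta(s)$. The cells are distinct with probability at least $1-T^2/(2M)$. A placement is such a draw conditioned on distinctness, and each placement has $P(r_A=y)=2^{-t}L_\theta(s)$. Therefore
$$\sum_{|A|\le T}g_A(r_A)\le\frac{\pi}{1-T^2/(2M)}\,\mathbb E_\mu\frac{L_\eta(s)}{L_\theta(s)}\le1.$$
Set $g_E(r)=1-\sum_{|A|\le T}g_A(r_A)$, and set all other $g_A$ to zero. This mechanism is MAR and has the required law. ∎

### Proof of Theorem 1

**(a)** For any prior $\Pi$, put
$$W=\int\exp\sum_{e\in\Omega}\{\eta(x_e)\varepsilon_e-\eta(x_e)^2/2\}\,d\Pi.$$
Hoeffding's lemma and Lemma 1 give $\mathbb EW\le1$. Hence $\log W\le t$ except with probability $e^{-t}$. On that event, simultaneously for all $\rho$,
$$\sum_{e\in\Omega}\rho[\eta](x_e)\,\varepsilon_e\le t+\mathrm{KL}(\rho\|\Pi)+\frac12\sum_{e\in\Omega}\rho[\eta^2](x_e).\tag{4}$$

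Fix $\Gamma'>\Gamma$. Choose $\Pi$, and then $(\rho,\lambda)$ for each $f$, so that $1+\mathrm{KL}(\rho\|\Pi)+Tb\le\lambda\Gamma'$. Here $b$ is the maximum over $x$ in the definition of $\Gamma$. Since $|\varepsilon_e|\le2$, inequality (4) and $|\Omega|\le T$ imply
$$\lambda\sum_{e\in\Omega}\{f(x_e)\varepsilon_e-2\kappa f(x_e)^2\}\le t+\mathrm{KL}(\rho\|\Pi)+2Tb\le t\lambda\Gamma'.$$
Divide by $\lambda$, take the supremum over $f$, and let $\Gamma'\downarrow\Gamma$.

**(b)** Put $\kappa'=\kappa/6$, $a=\min\{\sqrt{2T},4/\kappa'\}$ and $R=\Gamma/25-a$. If $R\le0$, the mechanism $\Omega=\emptyset$ suffices, so assume $R>0$.

The *$f$-score* of a word is $\sum_i\{f(x_i)y_i-\kappa'f(x_i)^2\}$. Let $\mathcal S$ consist of the words of length at most $T$ whose $f$-score is at least $R$ for some $f\in\mathcal F$. Apply (Alt) to $\mathcal S$ with $\Lambda=4$. In the first case, Lemma 2 with $\theta=0$ proves the claim, because $\pi\ge5/24$. We therefore suppose that
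$$\int L_\eta(s)\,d\Pi>4\quad\text{for all }s\in\mathcal S,\tag{5}$$
and derive a contradiction.

Fix $f\in\mathcal F$. Let $\mathcal P$ be the polytope of triples $z=(\sigma_+,\sigma_-,\omega)$ of nonnegative functions on $\mathcal X$ with $\sum_x(\sigma_++\sigma_-+2\omega)\le T/8$. Write
$$\sigma=\sigma_+-\sigma_-,\qquad V=\langle f^2,\sigma_++\sigma_-+2\omega\rangle,\qquad\psi(z)=\langle f,\sigma\rangle-2\kappa'V-R-a.$$

Given $z$, form a random word from independent Poisson counts. For each $x$, include $\mathrm{Poisson}(\sigma_\pm(x))$ copies of $(x,\pm1)$, and $\mathrm{Poisson}(\omega(x))$ copies of the opposite pair $(x,1),(x,-1)$. Then
$$\mathbb EL_\eta=\exp\{\langle\eta,\sigma\rangle-\langle\eta^2,\omega\rangle\}.$$
By Markov's inequality, the length exceeds $T$ with probability at most $1/8$. The $f$-score has mean $\langle f,\sigma\rangle-\kappa'V$. Its variance is at most $2V$, since $\kappa'\le1/6$.

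Suppose $\psi(z)\ge0$. The mean score then exceeds $R$ by at least $a+\kappa'V$. Also $(a+\kappa'V)^2\ge16V$, because either $a^2=2T\ge16V$ or $4a\kappa'=16$. By Chebyshev's inequality, the word lies in $\mathcal S$ with probability at least $3/4$. As $L_\eta\ge0$, inequality (5) yields
$$\int\exp\{\langle\eta,\sigma\rangle-\langle\eta^2,\omega\rangle\}\,d\Pi\ge3>e.$$

Apply the Gibbs formula and the minimax theorem on $\mathcal P\cap\{\psi\ge0\}$. They give a single $\rho$ such that, on this set,
$$\Psi(z):=\langle\rho[\eta],\sigma\rangle-\langle\rho[\eta^2],\omega\rangle-\mathrm{KL}(\rho\|\Pi)-1\ge0.$$
Both $\Psi$ and $\psi$ are affine. Linear programming duality therefore gives $\lambda\ge0$ with $\Psi\ge\lambda\psi$ on all of $\mathcal P$. If $\mathcal P\cap\{\psi\ge0\}$ is empty, the same conclusion holds with $\rho=\Pi$ and a sufficiently large $\lambda$.

Evaluating at $z=0$ gives
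$$\beta:=\lambda(R+a)-1-\mathrm{KL}(\rho\|\Pi)\ge0,$$
so $\lambda>0$. Evaluating at the vertices $\sigma_\pm(x)=T/8$ and $\omega(x)=T/16$ gives, at every $x$,
$$|\rho[\eta]-\lambda f|\le2\kappa'\lambda f^2+8\beta/T,\qquad\rho[\eta^2]\le4\kappa'\lambda f^2+16\beta/T.$$
Since $6\kappa'=\kappa$, the bracket in the definition of $\Gamma$ is at most
$$1+\mathrm{KL}(\rho\|\Pi)+24\beta\le24\lambda(R+a).$$
The prior $\Pi$ does not depend on $f$. Thus $\Gamma\le24(R+a)=24\Gamma/25$, which is impossible because $0<\Gamma\le T$. The last bound follows by taking $\Pi$ to be the point mass at zero. ∎

### Proof of Theorem 2

**(a)** Fix $D'>D$ and a distribution $Q$ whose value in the definition of $D$ is at most $D'$. For each $h$ and $P$, conditioning $Q$ on $\{P(\xi\ne h)\le1/4\}$ gives a distribution with divergence at most $D'$ from $Q$. Under it, the mean of $\mathbb E_P\xi h$ is at least $1/2$. The set of distributions with divergence at most $D'$ is convex and compact. By the minimax theorem, there is $Q_h$ with
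$$\mathrm{KL}(Q_h\|Q)\le D',\qquad\mathbb E_{Q_h}\xi(x)h(x)\ge1/2\quad\text{for all }x.$$

We remove the bias by randomized telescoping (Rhee and Glynn, 2015). Draw $\xi_1,\xi_2,\dots$ independently from $Q_h$. Let $V_i$ be the pointwise majority of the first $32i$ draws, with ties resolved as $+1$, and let $V_0=0$. Hoeffding's inequality gives $P\{V_i(x)\ne h(x)\}\le e^{-4i}$. Take an independent $J$ with $P(J=i)=2^{-i}$ for $i\ge1$, and put $U=2^J(V_J-V_{J-1})$. Then
$$\mathbb EU(x)=h(x),\qquad\mathbb EU(x)^2\le2+\sum_{i\ge2}2^i\cdot8e^{-4(i-1)}<3.$$

Let $\rho_h$ be the law of $\lambda U$. Let $\Pi$ be its law when the draws come from $Q$. By data processing, $\mathrm{KL}(\rho_h\|\Pi)\le32D'\,\mathbb EJ=64D'$. On $\{|\Omega|\le T\}$, inequality (4) gives, for all $h$,
$$\sum_{e\in\Omega}h(x_e)\varepsilon_e\le\frac{t+64D'}\lambda+\frac{3\lambda T}2.$$
Choose the deterministic minimizing $\lambda$, repeat the argument for $-\mathcal H$, and let $D'\downarrow D$.

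**(b)** Write $k=2j+1$, $B=T/k$ and $\tau=B/j\le3\delta^2T$. Associate a word with each $(h,x_1,\dots,x_B)\in\mathcal H\times\mathcal X^B$. For each $i$, it contains $j+1$ copies of $(x_i,h(x_i))$ and $j$ copies of $(x_i,-h(x_i))$. For this word,
$$L_\eta=\prod_{i\le B}\varphi\big(\eta(x_i)h(x_i)\big),\qquad\varphi(s)=(1+s)(1-s^2)^j.$$
Apply (Alt) with $\Lambda=1+\alpha$. We first show that the second case contradicts (3).

Suppose it holds, with prior $\Pi$. Put $w=j\eta(1-\eta^2)^j$. Since
$$1-(1-\eta^2)^j=\eta^2\sum_{i=0}^{j-1}(1-\eta^2)^i\ge w^2/j,$$
we have $0\le\varphi(\eta h)\le1+(wh-w^2)/j$. Averaging over independent $x_1,\dots,x_B$ drawn from any $P$ gives
$$\log\int\exp\{\tau\,\mathbb E_P(wh-w^2)\}\,d\Pi\ge\log(1+\alpha)\ge\alpha/2.$$
By the Gibbs formula and the minimax theorem, each $h$ has a distribution $\rho_h$ with
$$\tau a_h\ge\mathrm{KL}(\rho_h\|\Pi)+\alpha/2,\qquad a_h:=\min_x\rho_h[wh-w^2](x)\le1/4.\tag{6}$$

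Draw $J_h=\lceil2/a_h\rceil$ independent copies of $w$ under $\rho_h$. Let $\xi$ be the sign of their sum, with ties resolved as $+1$. Fix $x$ and put $v=\rho_h[w^2](x)$. Each copy of $w(x)h(x)$ has mean at least $a_h+v$ and variance at most $v$. Hence
$$P\{\xi(x)\ne h(x)\}\le\frac{v}{J_h(a_h+v)^2}\le\frac1{4J_ha_h}\le\frac18.$$
For any distribution $P$ on $\mathcal X$, the event $\{P(\xi\ne h)\le1/4\}$ therefore has probability at least $1/2$.

Let $q$ be the probability of this event when the $J_h$ copies are drawn under $\Pi$. Data processing and (6) give
$$\tfrac12\log(1/q)-\log2\le J_h\,\mathrm{KL}(\rho_h\|\Pi)\le(2+a_h)\tau\le9\tau/4.$$
Thus the total information cost is $O(\tau)$, however small $a_h$ is.

By (6), $J_h\le J^*:=\lceil4\tau/\alpha\rceil\le e^{4\tau}/\alpha$. Define $Q$ by choosing $J$ uniformly from $\{1,\dots,J^*\}$ and taking the sign of the sum of $J$ copies of $w$ under $\Pi$. This $Q$ depends on neither $h$ nor $P$. Consequently,
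$$D\le9\tau/2+\log4+\log J^*\le26\,\delta^2T+\log(4/\alpha),$$
contrary to (3).

The first case of (Alt) must hold. There is thus a distribution $\mu$ on $(h,x_1,\dots,x_B)$ with $\mathbb E_\mu L_\eta\le1+\alpha$ for all $\eta$. Lemma 2, with $\theta=0$ and $\Lambda=1+\alpha$, gives $g^0$.

The function $\varphi(s)=(1+s)^{j+1}(1-s)^j$ is maximized on $[-1,1]$ at $s=1/k=\delta$. Hence $L_\eta\le L_{\delta h}$ on every word associated with $h$. Take the $h$-marginal of $\mu$ as the prior. For each $h$ in its support, apply Lemma 2 to $\mu(\cdot\mid h)$, with $\theta=\delta h$ and the same $\Lambda$, to obtain $g^h$.

Both experiments now have the law $\pi\nu_\mu$ on data sets of size $T$, where
$$\pi\ge\frac{1-\alpha/2}{1+\alpha}\ge1-2\alpha.$$
Finally, every word associated with $h$ has $\sum_ih(x_i)y_i=B=\delta T$. ∎

### Proof of Corollary 1

Suppose $T>24(64D+\log8)/\delta^2$. Theorem 2(a) gives $P(|\Omega|=T,\Delta\ge\delta T/2)\le1/4$. When $\Delta<\delta T/2$, the test that rejects if $\max_h\sum_\Omega h(x_e)r_e>\delta T/2$ is correct under both hypotheses. This proves the upper bounds.

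For the lower bounds, first suppose $D\ge40$. Let $k$ be the largest odd integer not exceeding $1/\delta$, so that $k\ge3/(5\delta)$. Let $T$ be the largest multiple of $k$ not exceeding $k^2D/30$. Then $T\ge cD/\delta^2$, and (3) holds with $\alpha=1/10$ and effect size $1/k\ge\delta$. By Theorem 2(b), a deviation of at least $\delta T$ occurs with probability at least $0.8$. The null error and the prior-averaged alternative error of any test also sum to at least $0.8$.

If $D<40$, use a fixed pattern of cells of one type. The classical lower bound $c/\delta^2$ for estimating or testing the bias of a coin applies. The comparison with $S(\mathcal H)$ follows from Section 2.2. ∎

### Proof of Corollary 2

**(a)** The uniform distribution $Q$ gives $D\le N\log2$. For uniform $P$ and uniformly random $h$, a fixed $\xi$ has error at most $1/4$ with probability at most $e^{-N/8}$. Thus $D\ge N/8$, and Corollary 1 applies.

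For a fixed pattern, let $\Omega_x$ be the observed cells of type $x$. Use the chi-square type statistic
$$U=\sum_{x:\Omega_x\ne\emptyset}|\Omega_x|^{-1}\sum_{e\ne e'\in\Omega_x}r_er_{e'}.$$
Its mean is zero under $H_0$ and at least $\delta^2(T-N)$ under $H_1$. Under either hypothesis, separating its linear and quadratic parts in $\varepsilon$ gives
$$\operatorname{Var}U\le2N+4\sum_{x:\Omega_x\ne\emptyset}|\Omega_x|^{-1}\Big(\sum_{e\in\Omega_x}\theta_e\Big)^2\le6N+4\,\mathbb EU.$$
Chebyshev's inequality, with threshold $\delta^2(T-N)/2$, proves the claim.

**(b)** Feldman and Xiao (2015, Theorems 1.1 and 1.2) show that the classes of lines in $\mathbb Z_p^2$ have Littlestone dimension 2 and unbounded representation dimension. Choose one that satisfies (3) with $k=3$, and apply Theorem 2(b).

A sequential mechanism can be truncated or extended to exactly $T$ steps without changing its data on $\{|\Omega|=T\}$. With fair signs, the expected maximum of $\sum h(x_e)\varepsilon_e$ is then at most the sequential Rademacher complexity. Alon et al. (2021) bound this by $C\sqrt{dT}$ for Littlestone dimension $d$. The same bound holds for $-\mathcal H$. Since $\Delta$ is at most the sum of these two maxima and the absolute sum for one fixed $h$, the claim follows. ∎

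### Proof of Theorem 3

Put $d=T/n$, so that $4\le K^2\le d\le m/2$.

**Upper bound.** A matrix in $[-1,1]^{n\times m}$ of rank at most $K$ has a factorization whose factor entries all lie in $[-1,1]$. To obtain it, choose a column basis of maximal volume and apply Cramer's rule. Taking the group effects to be zero, the true matrix is therefore feasible with $\|\gamma\|_2^2\le2nK$, for any grouping.

Take $\mathcal X=E$. Let $\mathcal F$ consist of the matrices $(\theta'-\theta)/2$, where $\theta'\in[-1,1]^{n\times m}$ has rank at most $K$. Partitioning the factor cube into boxes of side at most $\epsilon/K$ gives
$$\mathcal N(\epsilon)\le\lceil2K/\epsilon\rceil^{(n+m)K}.$$
By (2) with $\epsilon=1/d$, we have $\Gamma_{T,1/4}(\mathcal F)\le CnK\log d$.

For $f=(\hat\theta-\theta)/2$, comparison of the criterion with its value at the truth gives $4\sum_\Omega f^2\le4\sum_\Omega f\varepsilon+2nK$. Hence
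$$\sum_\Omega(\hat\theta-\theta)^2\le8Z_{1/2}+4nK.$$
Integrating the tail bound in Theorem 1(a) proves the upper bound.

**Lower bound.** Let $K'=\lfloor K/2\rfloor$, and divide $2K'$ factor coordinates into $K'$ pairs. First suppose that $d$ exceeds a sufficiently large universal constant $d_0$. Put
$$\ell=\lfloor\{d/(4K')\}^{1/3}\rfloor\ge d^{1/7},\qquad G=\{0,1/\ell,\dots,1\},\qquad\sigma^2=\frac{\log\ell}{16\ell}.$$

For each coordinate pair and each $(w,z)\in G^2$, create $\ell$ items whose factor is $(w,-wz)$ in that pair and zero elsewhere. This uses at most $4K'\ell^3\le m/2$ items. Give all other items the factor zero.

In each pair, give each user the factor $\zeta(a,1)$, where $\zeta$ is uniform on $\{0,1\}$ and $a$ is uniform on $[0,1]$. These variables are all independent. The ratings are signs with means $\zeta w(a-z)\in[-1,1]$.

The mechanism runs $\ell$ steps separately for each user and pair. Before step $t$, let $\bar a_t$ and $V_t$ be the posterior mean and variance of $a$, computed under $\zeta=1$. Let $z_t\in G$ be nearest to $\bar a_t$, and let $w_t$ be the largest point of $G$ with $w_t^2V_t\le\sigma^2$. Observe an unused item of type $(w_t,z_t)$. This uses $nK'\ell\le T$ ratings in total. Fill the remaining positions with fixed cells from the zero items.

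Fix one user and pair, and write $\mathbb E_1$ and $P_1$ for the law under $\zeta=1$. Put $\theta_t=w_t(a-z_t)$. Then
$$\mathbb E_1\theta_t^2\le\sigma^2+\ell^{-2}\le2\sigma^2.$$
A sign with mean $\theta_t$ has divergence at most $\theta_t^2$ from a fair sign. The mutual information between $a$ and the $\ell$ ratings is therefore at most $2\ell\sigma^2=(\log\ell)/8$. Since $a$ has differential entropy zero, the Gaussian maximum-entropy bound gives
$$\mathbb E_1\log(1/V_t)\le\tfrac14\log\ell+\log(2\pi e).$$
As $V_t\le1$, Markov's inequality gives $P_1(V_t<\sigma^2)\le1/2$ for large $\ell$. When $V_t\ge\sigma^2$, the choice of $w_t$ ensures that $w_t\sqrt{V_t}\ge\sigma-1/\ell\ge\sigma/2$. Thus
$$\mathbb E_1\sum_{t\le\ell}\theta_t^2\ge\frac{\ell\sigma^2}8=\frac{\log\ell}{128}.\tag{7}$$

Under $\zeta=1$, the conditional mean of the next rating given the past is $w_t(\bar a_t-z_t)$, whose absolute value is at most $1/\ell$. Under $\zeta=0$, the ratings are fair. The likelihood ratio therefore lies in
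$$[(1-1/\ell)^\ell,(1+1/\ell)^\ell]\subset[1/4,3].$$
Each value of $\zeta$ has posterior probability at least $1/5$.

For any estimate $y$, we have $y^2+(y-\theta_t)^2\ge\theta_t^2/2$. The marginal law of the data is at least $P_1/2$. The Bayes risk for this user and pair is therefore at least $1/20$ of the left side of (7). The $nK'$ problems are independent, so their Bayes risks add to at least $cnK\log d$.

Finally, suppose $d\le d_0$. Use one item with $(w,z)=(1,0)$ in each pair. Observe it once for every user, and fill the remaining positions with zero items. Each of the $nK'$ problems has the same positive Bayes risk. Since $\log d\le\log d_0$, the total is again at least $cnK\log d$. ∎

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. *Symposium on Theory of Computing*.

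Alon, N., Moran, S., Schefler, H., and Yehudayoff, A. (2024). A unified characterization of private learnability via graph theory. *Conference on Learning Theory*. arXiv:2304.03996.

Beimel, A., Nissim, K., and Stemmer, U. (2019). Characterizing the sample complexity of pure private learners. *Journal of Machine Learning Research*, 20.

Bi, X., Qu, A., Wang, J., and Shen, X. (2017). A group-specific recommender system. *Journal of the American Statistical Association*, 112.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Chérief-Abdellatif, B.-E., and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

Feldman, V., and Xiao, D. (2015). Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 44. arXiv:1402.6278.

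Gill, R. D., and Grünwald, P. D. (2008). An algorithmic and a geometric characterization of coarsening at random. *The Annals of Statistics*, 36.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *The Annals of Probability*, 15.

Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161.

Rhee, C.-H., and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63.

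Robins, J. M., and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 16.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63.

Seaman, S., Galati, J., Jackson, D., and Carlin, J. (2013). What is meant by "missing at random"? *Statistical Science*, 28.

Shayevitz, O., and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 57.

Shen, X. (1998). On the method of penalization. *Statistica Sinica*, 8.

Vapnik, V. N., and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16.
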